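# A BROADCAST INCREMENTAL ALGORITHM WITH OPTIMAL COMMUNICATION AND EVALUATION RATES FOR STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of users minimizes a sum of private functions over the common fixed points of private nonexpansive mappings in a real Hilbert space. Liu, Petruşel, Qin and Yao stated a norm convergence theorem for this problem, without a rate, when every private function is strongly convex. We assume only that the sum is strongly convex with Lipschitz gradient and that a common fixed point exists. We give an algorithm in which each user evaluates its mapping at most $K$ times per communication round. Its error in norm after $n$ rounds is $O(\varepsilon(n\min\{n,K\}))$. The function $\varepsilon$ always tends to zero and is determined by the sensitivity of the optimal value to constraint violations. In infinite dimension, for every prescribed sensitivity, no deterministic or randomized method that accesses the mappings by evaluation has a better worst-case order. For Hölder sensitivity with exponent $\theta$, the rate improves from $n^{-\theta/(4-2\theta)}$, the best possible with one evaluation per round, to $n^{-\theta/(2-\theta)}$. We also show that the earlier theorem fails for unbalanced step sizes, and we prove a corrected version.

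**Key Words and Phrases:** Nonexpansive mapping, distributed optimization, norm convergence, communication complexity, lower bound.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 65K05, 90C25, 90C60.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $I\ge1$ and $m=I+1$. Each user $i\in\{0,\dots,I\}$ of a network owns two Fréchet differentiable functions $\mathcal F^{(i)},\mathcal G^{(i)}:\mathcal H\to\mathbb R$ and a nonexpansive mapping $\mathcal S^{(i)}:\mathcal H\to\mathcal H$. The users have to

$$\text{minimize }\ \Phi(x):=\sum_{i=0}^I\big(\mathcal F^{(i)}(x)+\mathcal G^{(i)}(x)\big)\quad\text{over }\ \mathcal C:=\bigcap_{i=0}^I Fix(\mathcal S^{(i)}).\tag{1.1}$$

For a single mapping, Yamada's hybrid steepest descent method [20] solves such problems without projecting onto $\mathcal C$. Two lines of later work are relevant here.

(I) *Distributed methods.* Iiduka and Hishinuma [9] combined a broadcast by user 0 with incremental passes through subnetworks. Iiduka [8] treated nonsmooth objectives and quasi-nonexpansive mappings. Liu, Petruşel, Qin and Yao [12] added a Mann step and a second private function. Their Theorem 1 asserts norm convergence to the solution of (1.1) when all private gradients are Lipschitz and strongly monotone. It gives no rate. In these methods each mapping is evaluated once per pass through the network.

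(II) *Rates.* For one mapping, the optimal order of the fixed point residual is $1/n$ [16], but the residual does not control the distance to the solution. Körnlein [10] gave rates of metastability for Yamada's method. Under error bounds, rates of convergence to some common fixed point are proved in [4, 13]. Closest to our question, Barros, Guigues, Behling and Santos [2] obtained norm rates for Halpern iterations applied to best approximation under a Hölder error bound.

We determine how much communication and how many evaluations are needed to solve (1.1) in norm. Let $\Phi$ be strongly convex with Lipschitz gradient, let $\mathcal C\neq\emptyset$, and let $x^*$ be the solution. Put

$$r(x)=\Big(\frac1m\sum_{i=0}^I\|x-\mathcal S^{(i)}x\|^2\Big)^{1/2}.$$

Every such problem has a concave *modulus* $\omega$, tending to zero at the origin, with

$$\Phi(x^*)-\Phi(x)\le\omega(r(x))\qquad(x\in\mathcal H).\tag{1.2}$$

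Define $\varepsilon(P)>0$ by $\varepsilon(P)^2=\omega(\varepsilon(P)/\sqrt P)$. Our results are as follows.

- With at most $K$ evaluations per user and round, Algorithm 1 has error $O(\varepsilon(n\min\{n,K\}))$ after $n$ rounds. It does not need to know $\omega$ (Theorem 1).
- In infinite dimension, this worst-case order is optimal for every $\omega$ and $K$, among all methods that access the mappings by evaluation (Theorem 2).
- The theorem of [12] needs balanced step sizes. With balanced harmonic steps, the iteration of [12] attains the order $\varepsilon(n)$, and no choice of its parameters gives a better worst-case order in infinite dimension (Theorem 3 and Remark 3).

Thus the accuracy that the iteration of [12] can guarantee with $n^2$ rounds is reached with $O(n)$ rounds and the same order of evaluations.

Several ingredients come from earlier work. Local steps are known to reduce communication for nonsmooth convex sums [11], and for smooth strongly convex sums and cocoercive strongly monotone sums [14, 21]. Here the constraints are given by nonexpansive mappings and need not admit multipliers. Our recursion is an inexact version of the primal–dual methods of Chambolle and Pock [5], Condat [6] and Vũ [18], with a relative-error correction in the spirit of Solodov and Svaiter [17]. The lower bound adapts the hidden directions of Nemirovsky and Yudin [15] and the alternating chain of Arjevani and Shamir [1]. To our knowledge, the matching bounds in $n$ and $K$ are new.

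Section 2 collects the lemmas. Section 3 contains the algorithm and the three theorems, and Section 4 gives two applications.

## 2. Preliminaries

Write $A^{(i)}=\mathrm{Id}-\mathcal S^{(i)}$. Nonexpansiveness is equivalent to

$$2\langle A^{(i)}x-A^{(i)}y,x-y\rangle\ge\|A^{(i)}x-A^{(i)}y\|^2.\tag{2.1}$$

If $x_k\rightharpoonup x$ and $A^{(i)}x_k\to0$, then $A^{(i)}x=0$ by the demiclosedness principle. If $\Phi$ is $\sigma$-strongly convex with $L$-Lipschitz gradient, then

$$\langle\nabla\Phi(x),x-y\rangle\ge\Phi(x)-\Phi(y)+\tfrac\sigma2\|x-y\|^2,\tag{2.2}$$

$$\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\ge\max\big\{\sigma\|x-y\|^2,\ \tfrac1L\|\nabla\Phi(x)-\nabla\Phi(y)\|^2\big\}.\tag{2.3}$$

These facts can be found in [3].

A *gauge* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. A *modulus* of problem (1.1) is a gauge satisfying (1.2).

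**Lemma 1.** *Let $\omega$ be a gauge. For $P>0$, the equation $\varepsilon^2=\omega(\varepsilon/\sqrt P)$ has a unique positive solution $\varepsilon(P)$. It is nonincreasing in $P$ and tends to $0$ as $P\to\infty$. The product $\sqrt P\,\varepsilon(P)$ is nondecreasing and at least $1$. For $\rho\ge0$ and $\varepsilon=\varepsilon(P)$,*

$$\min\{\varepsilon^2,\sqrt P\,\varepsilon\rho\}\le\omega(\rho)\le\varepsilon^2+\sqrt P\,\varepsilon\rho.\tag{2.4}$$

*Proof.* With $t=\varepsilon/\sqrt P$, the equation reads $\omega(t)/t^2=P$. Since $\omega(t)/t$ is nonincreasing and at least $1$, the left side decreases strictly and continuously from $\infty$ to $0$. Hence $t=t(P)$ is unique and decreases to $0$. We have $\varepsilon^2=\omega(t)$ and $\sqrt P\varepsilon=\omega(t)/t$, which gives the assertions about $\varepsilon(P)$. By monotonicity and concavity, $\omega(\rho)$ lies between $\omega(t)$ and $\rho\,\omega(t)/t$. This gives (2.4). □

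For $\omega(t)=t+ct^\theta$ with $c>0$ and $0<\theta\le1$, one finds $\varepsilon(P)\asymp P^{-\theta/(4-2\theta)}$ as $P\to\infty$.

In the next two lemmas, $\Phi$ is $\sigma$-strongly convex with Lipschitz gradient and $\mathcal C\ne\emptyset$.

**Lemma 2.** *Problem (1.1) has a modulus. Moreover, if a gauge $\omega_0$ satisfies $\operatorname{dist}(x,\mathcal C)\le\omega_0(r(x))$ on the bounded set $\{\Phi\le\Phi(x^*)\}$, then $\max\{1,\|\nabla\Phi(x^*)\|\}\,\omega_0$ is a modulus.*

*Proof.* The function $\Omega(t)=\sup\{\Phi(x^*)-\Phi(x):r(x)\le t\}$ is nonnegative and bounded. Suppose that it does not tend to $0$ as $t\downarrow0$. Then there are $c>0$ and points $x_k$ with $r(x_k)\to0$ and $\Phi(x_k)\le\Phi(x^*)-c$. This sequence is bounded. Any weak cluster point lies in $\mathcal C$ and has value at most $\Phi(x^*)-c$, a contradiction.

Hence for each $k\ge1$ there is $c_k\ge1$ with $\Omega(t)\le1/k+c_kt$ for all $t\ge 0$. The function $\omega(t)=\inf_k(1/k+c_kt)$ is a modulus.

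The second assertion follows from

$$\Phi(x^*)-\Phi(x)\le\langle\nabla\Phi(x^*),x^*-x\rangle\le\langle\nabla\Phi(x^*),Proj_{\mathcal C}\,x-x\rangle.\qquad\square$$

**Lemma 3.** *Let $\omega$ be a modulus and $M>0$. The equation $\nabla\Phi(\tilde x)+\frac Mm\sum_iA^{(i)}\tilde x=0$ has a unique solution, and*

$$\|\tilde x-x^*\|^2\le\frac{4\varepsilon(M)^2}{\sigma},\qquad r(\tilde x)^2\le\frac{8\varepsilon(M)^2}{M}.$$

*Proof.* The operator in the equation is Lipschitz and strongly monotone, so it has a unique zero. Take the inner product of the equation with $\tilde x-x^*$. By (2.1), (2.2), (1.2) and (2.4),

$$\tfrac\sigma2\|\tilde x-x^*\|^2+\tfrac M2r(\tilde x)^2\le\omega(r(\tilde x))\le2\varepsilon(M)^2+\tfrac M4r(\tilde x)^2.\qquad\square$$

**Lemma 4.** [19] *If $u_n\ge0$ and $u_{n+1}\le(1-t_n)u_n+t_nv_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup v_n\le0$, then $u_n\to0$.*

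## 3. Algorithms and their convergence

As in [12], the users $1,\dots,I$ are divided into $T$ ordered subnetworks. A message travels from user 0 through each subnetwork and then returns to user 0.

**Assumption 1.** The sum $\Phi$ is $\sigma$-strongly convex with $L$-Lipschitz gradient, where $0<\sigma\le L$. The mappings $\mathcal S^{(i)}$ are nonexpansive and $\mathcal C\ne\emptyset$.

No private function is required to be convex. Fix an evaluation budget $K\in\{1,2,\dots\}\cup\{\infty\}$. The iterations are grouped into epochs $s=0,1,\dots$, with parameters

$$\ell_s=2^s\Big\lceil\frac{16L}\sigma\Big\rceil,\quad\gamma_s=\frac1{\sigma\ell_s},\quad k_s=\min\{K,\ell_s\},\quad\kappa_s=\frac{k_s}{16},\quad n_s=8(\ell_s-\ell_0).$$

Epoch $s$ consists of the $8\ell_s$ iterations $n_s\le n<n_{s+1}$.

**Algorithm 1** (broadcast incremental algorithm with local steps). Choose $x_0\in\mathcal H$ and put $z_{-1}^{(i)}=x_0$ for all $i$. Iteration $n$ of epoch $s$ has four steps.

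1. User 0 sends $x_n$ through the subnetworks.
2. Each user $i\in\{0,\dots,I\}$ sets
$$w_n^{(i)}=\begin{cases}z_{n-1}^{(i)}+\kappa_sA^{(i)}z_{n-1}^{(i)},&n=n_s,\\ w_{n-1}^{(i)}+2x_n-x_{n-1}-z_{n-1}^{(i)},&n>n_s,\end{cases}$$
and obtains $z_n^{(i)}$ from $z_{n-1}^{(i)}$ by applying $k_s$ times the mapping
$$z\mapsto\frac{w_n^{(i)}+\kappa_s\mathcal S^{(i)}z}{1+\kappa_s}.$$
3. Each user computes
$$g_n^{(i)}=\gamma_s\big(\nabla\mathcal F^{(i)}(x_n)+\nabla\mathcal G^{(i)}(x_n)\big)+\frac{\kappa_s}{2m}A^{(i)}z_n^{(i)}.$$
These vectors are added incrementally along each subnetwork.
4. User 0 receives the $T$ sums and sets $x_{n+1}=x_n-\sum_{i=0}^Ig_n^{(i)}$.

**Remark 1.** An iteration needs one pass through the network. Each link carries $x_n$ and a partial sum. Unlike in [12], the point $x_n$ is not altered during the pass.

A user who stores the latest value of $\mathcal S^{(i)}$ makes at most $k_s\le K$ evaluations per iteration. This includes $n=0$, where $z_0^{(i)}=x_0$ and one evaluation suffices. Even for $K=\infty$, the first $n$ iterations use at most $n(\ell_0+n/8)$ evaluations per user.

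**Theorem 1.** *Under Assumption 1, the sequence generated by Algorithm 1 converges in norm to the solution $x^*$ of (1.1). For every modulus $\omega$ of the problem and every $n\ge1$,*

$$\|x_n-x^*\|\le\frac{2000}{\sqrt\sigma}\,\varepsilon\big(\sigma n\min\{n,K\}\big)+\frac{64\,\ell_0^3}{n^2}\,\|x_0-x^*\|.\tag{3.1}$$

*Proof.* We work in $\mathcal H^m$ with the inner product $\frac1m\sum_i\langle u^{(i)},v^{(i)}\rangle$. We identify $x\in\mathcal H$ isometrically with $(x,\dots,x)$. A bar denotes the mean of the components, so that $\langle x,u\rangle=\langle x,\bar u\rangle$. The mappings $\mathcal S$ and $A$ act componentwise.

*Step 1: an identity within one epoch.* Fix $s$ and omit it from the parameters. In Steps 1 and 2 we continue the recursion of this epoch for all $n\ge n_s$. This does not change $x_{n_{s+1}}$ or any earlier quantity.

Let $\tilde x$ be the point of Lemma 3 for $M_s=\kappa/(2\gamma)=\sigma k\ell/32$. Put $\tilde a=\kappa A\tilde x$ and $\eta_s=\varepsilon(M_s)/\sqrt\sigma$. Since $8\kappa^2/M_s=k/(\sigma\ell)\le1/\sigma$, Lemma 3 gives

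$$\|\tilde x-x^*\|\le2\eta_s,\qquad\|\tilde a\|\le\eta_s.\tag{3.2}$$

Define

$$\begin{aligned}
&X_n=x_n-\tilde x,&&Y_n=w_n-x_n-\tilde a,&&B_n=\kappa Az_n-\tilde a,\\
&\delta_n=x_n-x_{n+1},&&\Delta_n=z_n-x_{n+1},&&e_n=w_n-z_n-\kappa Az_n,
\end{aligned}$$

and

$$G_n=\nabla\Phi(x_n)-\nabla\Phi(\tilde x),\qquad D_n=\|\delta_n\|^2+\|\Delta_n-\delta_n\|^2,\qquad V_n=2\|X_n\|^2+\|Y_n\|^2.$$

The algorithm and the equation for $\tilde x$ give

$$\delta_n=\gamma G_n+\tfrac12\bar B_n,\qquad Y_n-Y_{n+1}=\Delta_n,\qquad Y_{n+1}=B_n+e_n-\delta_n.\tag{3.3}$$

Since $X_{n+1}+\Delta_n=z_n-\tilde x$, it follows that

$$\begin{aligned}
V_n-V_{n+1}&=4\langle X_{n+1},\delta_n\rangle+2\|\delta_n\|^2+2\langle Y_{n+1},\Delta_n\rangle+\|\Delta_n\|^2\\
&=4\gamma\langle X_{n+1},G_n\rangle+2\langle B_n,z_n-\tilde x\rangle+D_n+2\langle e_n,\Delta_n\rangle.
\end{aligned}\tag{3.4}$$

*Step 2: linear convergence within the epoch.* By (2.3),

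$$\langle X_{n+1},G_n\rangle\ge\tfrac\sigma2\|X_n\|^2+\tfrac1{2L}\|G_n\|^2-\langle\delta_n,G_n\rangle\ge\tfrac\sigma2\|X_n\|^2-\tfrac L2\|\delta_n\|^2.$$

By (2.1), $2\langle B_n,z_n-\tilde x\rangle\ge\|B_n\|^2/\kappa$. Since $\|\Delta_n\|^2\le2D_n$, we also have $2|\langle e_n,\Delta_n\rangle|\le8\|e_n\|^2+D_n/4$. Using $2\gamma L\le1/4$ and $\gamma\sigma=1/\ell$ in (3.4), we obtain

$$V_n-V_{n+1}\ge\tfrac2\ell\|X_n\|^2+\tfrac1\kappa\|B_n\|^2+\tfrac12D_n-8\|e_n\|^2.\tag{3.5}$$

Next we estimate $e_{n+1}$. The mapping $Rz=(w_{n+1}+\kappa\mathcal Sz)/(1+\kappa)$ is a contraction with constant $\kappa/(1+\kappa)$, and $z_{n+1}=R^kz_n$. Moreover,

$$(1+\kappa)(Rz_{n+1}-z_{n+1})=e_{n+1},\qquad(1+\kappa)(Rz_n-z_n)=e_n+w_{n+1}-w_n.$$

Bernoulli's inequality gives $(\kappa/(1+\kappa))^k=(1+16/k)^{-k}\le1/17$. The vector $w_{n+1}-w_n=-2\delta_n-(\Delta_n-\delta_n)$ has norm at most $\sqrt{5D_n}$. Therefore

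$$9\|e_{n+1}\|^2\le\tfrac9{289}\big(\|e_n\|+\sqrt{5D_n}\big)^2\le\tfrac14\big(\|e_n\|^2+D_n\big).$$

Put $E_n=V_n+9\|e_n\|^2$. Together with (3.5), the last estimate yields

$$E_n-E_{n+1}\ge\tfrac2\ell\|X_n\|^2+\tfrac1\kappa\|B_n\|^2+\tfrac14D_n+\tfrac34\|e_n\|^2.\tag{3.6}$$

By (3.3), $Y_n=B_n+e_n+(\Delta_n-\delta_n)$. Hence

$$E_n\le2\|X_n\|^2+3\|B_n\|^2+3D_n+12\|e_n\|^2.$$

Since $\ell\ge16$ and $\ell\ge3\kappa$, the right side of (3.6) is at least $E_n/\ell$. Thus

$$E_{n+1}\le(1-1/\ell)E_n.\tag{3.7}$$

*Step 3: passage to the next epoch.* For the actual iterates, put

$$U_s=\big(2\|x_{n_s}-x^*\|^2+\|w_{n_s}-x_{n_s}\|^2\big)^{1/2}.$$

The choice of $w_{n_s}$ makes $z_{n_s-1}$ a fixed point of the local mapping, so $e_{n_s}=0$. The triangle inequality and (3.2) give

$$\sqrt{E_{n_s}}\le U_s+3\eta_s.\tag{3.8}$$

Let $n=n_{s+1}-1$. By (3.7),

$$\sqrt{E_n}\le\exp\Big(-\frac{8\ell-1}{2\ell}\Big)\sqrt{E_{n_s}}\le\frac{U_s+3\eta_s}{44}.$$

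By (3.6), $D_n\le4E_n$ and $2\|X_{n+1}\|^2\le E_n$. Consequently

$$\|\Delta_n\|\le3\sqrt{E_n},\qquad\|B_n\|\le\|Y_n\|+\|e_n\|+\sqrt{D_n}\le\tfrac{10}3\sqrt{E_n}.$$

The next epoch starts with

$$w_{n_{s+1}}-x_{n_{s+1}}=\Delta_n+\frac{\kappa_{s+1}}{\kappa_s}(B_n+\tilde a),\qquad\frac{\kappa_{s+1}}{\kappa_s}\le2.$$

Using (3.2) again, we find

$$U_{s+1}\le\big(1+3+\tfrac{20}3\big)\sqrt{E_n}+(2\sqrt2+2)\eta_s\le\tfrac14U_s+6\eta_s.$$

Since $M_{s+1}\le4M_s$, Lemma 1 gives $\eta_s\le2\eta_{s+1}$. By induction,

$$U_s\le4^{-s}U_0+24\eta_s.\tag{3.9}$$

*Step 4: conclusion.* Let $n\ge1$ belong to epoch $s$. By (3.2) and (3.7)–(3.9),

$$\|x_n-x^*\|\le\frac{U_s+3\eta_s}{\sqrt2}+2\eta_s\le4^{-s}U_0+22\eta_s.$$

We have $n<16\ell_s$. Hence $4^{-s}\le(16\ell_0/n)^2$ and $M_s\ge\sigma n\min\{n,K\}/8192$. Lemma 1 gives

$$22\eta_s\le\frac{22\sqrt{8192}}{\sqrt\sigma}\,\varepsilon(\sigma n\min\{n,K\}),$$

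and $22\sqrt{8192}<2000$. Finally,

$$U_0\le(\sqrt2+2\kappa_0)\|x_0-x^*\|\le\tfrac14\ell_0\|x_0-x^*\|.$$

This proves (3.1). A modulus exists by Lemma 2, and then the right side of (3.1) tends to zero by Lemma 1. □

We now describe the competing methods. For positive integers $n$ and $K$, an *$(n,K)$-method* runs for $n$ rounds. In each round, every user evaluates its own mapping at $K$ successive points. Each point may be any measurable function of

- the objective functions of all users and a shared random seed,
- all points and answers of all users in earlier rounds, and
- the user's own earlier answers in the current round.

The output $\hat x$ is a measurable function of the objectives, the seed and all answers. There is no restriction on message size and no linear span condition. The iterate $x_n$ of Algorithm 1 is the output of such a method.

**Theorem 2.** *Let $\mathcal H$ be infinite-dimensional, let $\omega$ be a gauge, and let $p\in(0,1)$. Put $Q=n\min\{n,K\}$ and suppose that $\varepsilon(Q)\le1$. For every $(n,K)$-method there is a problem (1.1) with modulus $\omega$, with $\|x^*\|\le1$, and with*

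$$\mathcal F^{(i)}(x)=\mathcal G^{(i)}(x)=\frac{\|x-o\|^2}{16m}\qquad\text{for a unit vector }o,$$

*such that*

$$\mathbb P\big(\|\hat x-x^*\|\ge\varepsilon(Q)/17\big)\ge1-p.$$

*If $K\le n$, the problem also satisfies $\operatorname{dist}(x,\mathcal C)\le12\,\omega(r(x))$ on $\mathcal H$. If $K>n$, all its mappings are metric projections.*

*Proof. Step 1: the problems.* In Case A, where $K\le n$, put $N=2nK$ and $P=N$. In Case B, where $K>n$, put $N=2n$ and $P=N^2$. In both cases $Q\le P\le4Q$. Thus $\varepsilon:=\varepsilon(P)$ satisfies $\varepsilon(Q)/2\le\varepsilon\le1$. Set

$$\Lambda=\varepsilon\sqrt N,\qquad\tau=\frac\Lambda{3N},\qquad\beta=\frac\tau{4N},\qquad J=\{(u,\Lambda u):0\le u\le\tau\}.$$

Write $\mathcal H=\mathcal H_0\times\mathbb R^2$, $x=(y,u,v)$ and $o=(0,0,1)$. Orthonormal vectors $f_1,\dots,f_N\in\mathcal H_0$ will be chosen in Step 4. We use the shifted coordinates

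$$\xi_0=u,\qquad\xi_j=\langle y,f_j\rangle+j\beta\quad(1\le j\le N).$$

Users with even index receive a mapping $\mathcal S_0$, and users with odd index receive a mapping $\mathcal S_1$. Coordinates that are not mentioned below are left unchanged.

*Case A.* The mapping $\mathcal S_0$ projects $(u,v)$ onto $J$. Let $\Pi_t$ replace $\xi_0,\dots,\xi_t$ by their positive parts. Let $\Gamma_j$ exchange $\xi_0$ and $\xi_j$ if $\xi_0>\xi_j$, and do nothing otherwise. Then $\Gamma_j=2Proj_{\{\xi_0\le\xi_j\}}-\mathrm{Id}$ is nonexpansive. Put

$$\mathcal S_1=\Gamma_N\cdots\Gamma_1\Pi_N.$$

The exchanges move the least coordinate to position $0$. Hence $\mathcal S_1$ is a nonexpansive retraction onto $\{0\le\xi_0\le\xi_j\text{ for all }j\}$.

*Case B.* The mapping $\mathcal S_1$ is the projection onto the set given by $\xi_{j-1}\le\xi_j$ for odd $j\le N$. The mapping $\mathcal S_0$ is the projection onto the set given by $(u,v)\in J$ and $\xi_{j-1}\le\xi_j$ for even $j$ with $2\le j\le N$. Each of these projections acts separately on disjoint pairs of coordinates.

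In both cases, $\mathcal C$ contains $0$ and the point

$$x^*=\Big(\sum_{j=1}^N(\tau-j\beta)f_j,\ \tau,\ \Lambda\tau\Big),$$

at which all the $\xi_j$ equal $\tau$.

*Step 2: the solution and the modulus.* Fix $x$ and put

$$\rho=\big(\|x-\mathcal S_0x\|^2+\|x-\mathcal S_1x\|^2\big)^{1/2},\qquad\zeta=\max_j(\xi_0-\xi_j)^+.$$

Each mapping belongs to at least a third of the users, so $\rho\le2r(x)$. Also $\operatorname{dist}((u,v),J)\le\rho$.

In Case A, $\zeta\le\sqrt2\rho$, because $\mathcal S_1x$ satisfies $\xi_0\le\xi_j$ for all $j$. In Case B, $\sum_j((\xi_{j-1}-\xi_j)^+)^2\le2\rho^2$, so $\zeta\le\sqrt{2N}\rho$. Thus $\zeta\le\sqrt{2P/N}\,\rho$ in both cases.

Let $c=\tau+\sum_j(\tau-j\beta)$. Then $c\le(N+1)\tau\le\Lambda/2$. Define

$$\psi(u,v)=c(\tau-u)+(1-\Lambda\tau)(v-\Lambda\tau).$$

Since $\Lambda\tau=\varepsilon^2/3\le1/3$, the function $\psi$ is $(1+\Lambda/2)$-Lipschitz. On $J$ it equals $(\tau-u)(c-\Lambda(1-\Lambda\tau))\le0$. Using $\tau-\xi_j\le(\tau-u)+\zeta$, we get

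$$\begin{aligned}
\langle o-x^*,x-x^*\rangle&=\sum_j(\tau-j\beta)(\tau-\xi_j)+\tau(\tau-u)+(1-\Lambda\tau)(v-\Lambda\tau)\\
&\le N\tau\zeta+\psi(u,v)\\
&\le\tfrac\Lambda3\sqrt{2P/N}\,\rho+\big(1+\tfrac\Lambda2\big)\rho\le\rho+\sqrt P\,\varepsilon\rho.
\end{aligned}\tag{3.10}$$

Taking $x\in\mathcal C$ shows that $x^*=Proj_{\mathcal C}\,o$. So $x^*$ is the solution, and $\|x^*\|\le1$ because $0\in\mathcal C$.

Put $\Psi=4\Phi=\frac12\|\cdot-o\|^2$. By convexity, the right side of (3.10) bounds $\Psi(x^*)-\Psi(x)$. We also have $\Psi(x^*)\le\Psi(0)=\frac12$ and $\Psi(x)\ge\frac12-v\ge\frac12-\varepsilon^2-\rho$. By (2.4),

$$\Psi(x^*)-\Psi(x)\le\rho+\min\{\varepsilon^2,\sqrt P\varepsilon\rho\}\le2\omega(\rho)\le4\omega(r(x)).$$

Hence $\omega$ is a modulus.

*Step 3: the error bound in Case A.* Here $\Lambda=\sqrt P\varepsilon\ge1$. Write $\mathcal S_1x=(y',u',v)$. The projection $(u'',\Lambda u'')$ of $(u',v)$ onto $J$ lies within $2\rho$ of $(u',v)$. For $t=\min\{u',u''\}$, the point $(y',t,\Lambda t)$ belongs to $\mathcal C$, and $u''-t\le\min\{\tau,2\rho\}$. Therefore

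$$\operatorname{dist}(x,\mathcal C)\le3\rho+\sqrt2\Lambda\min\{\tau,2\rho\}\le6\omega(\rho)\le12\omega(r(x)).$$

*Step 4: choice of the directions.* We define a simulated run of the method in which every evaluation point has a *level* $t\ge1$.

In Case A, the $t$-th evaluation of a user, counted from the start of the run, has level $t$. It is answered by $\mathcal S_0$ for even users and by $\Gamma_t\cdots\Gamma_1\Pi_t$ for odd users. The answer rule involves only $f_1,\dots,f_t$.

In Case B, all evaluations of user $i$ in round $h$ have as their level the number $t\in\{h,h+1\}$ whose parity differs from that of $i$. They are answered by the user's projection with the constraints $\xi_{j-1}\le\xi_j$, $j>t$, omitted. The constraint with $j=t$ does not belong to this user, so the answer rule involves only $f_1,\dots,f_{t-1}$. The rules used in earlier rounds involve only $f_1,\dots,f_{h-1}$.

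In both cases we give the output the level $N/2+1$. Then every point of level $t$ depends only on the seed and on $f_1,\dots,f_{t-1}$.

Suppose that a point $(y,u,v)$ of level $t$ satisfies

$$|\langle y,f_j\rangle|\le\beta/2\qquad(t\le j\le N).\tag{3.11}$$

Then $0<\xi_t\le\xi_{t+1}\le\dots\le\xi_N$. In Case A, the omitted positive parts do nothing. After $\Gamma_t$, the coordinate in position $0$ is at most the original $\xi_t$, so the omitted exchanges do nothing either. In Case B, the omitted constraints already hold. In both cases the simulated answer is the true answer.

Fix an orthonormal sequence $(b_l)$ in $\mathcal H_0$, and suppose that $f_1,\dots,f_{j-1}$ have been chosen from it. The points of level at most $j$ are then finitely many well-defined random vectors. The maximum of $|\langle y,b_l\rangle|$ over these points tends to $0$ as $l\to\infty$ for every seed, and hence in probability. Choose as $f_j$ an unused $b_l$ for which this maximum exceeds $\beta/2$ with probability at most $p/N$.

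With probability at least $1-p$, all points of the simulated run satisfy (3.11). On this event, induction over the evaluations shows that the true run equals the simulated run. For each $j>N/2$, the $f_j$-components of $\hat x$ and $x^*$ then differ by at least $\tau-N\beta-\beta/2\ge\tau/2$. Thus

$$\|\hat x-x^*\|\ge\sqrt{\frac N2}\,\frac\tau2=\frac\varepsilon{6\sqrt2}\ge\frac{\varepsilon(Q)}{17}.\qquad\square$$

**Corollary 1.** *Let $\mathcal H$ be infinite-dimensional. Fix $0<\sigma\le L$ and a gauge $\omega$. Consider the problems that satisfy Assumption 1, have modulus $\omega$, and have $\|x^*\|\le1$. Whenever $\varepsilon(n\min\{n,K\})\le1$,*

$$\inf_{(n,K)\text{-methods}}\ \sup_{\text{problems}}\ \mathbb E\|\hat x-x^*\|\asymp\varepsilon(n\min\{n,K\}),$$

*with constants depending only on $\sigma$ and $L$.*

*Proof.* For the upper bound, use (3.1) with $x_0=0$, Lemma 1, and $\varepsilon(Q)\ge1/n$.

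For the lower bound, put $\vartheta=\min\{1,1/(4\sigma)\}$. Rescale the problems of Theorem 2, using the mappings $\vartheta\mathcal S^{(i)}(\cdot/\vartheta)$ and the objective $\frac\sigma2\|x-\vartheta o\|^2$. Distances are multiplied by $\vartheta$. The left side of (1.2) becomes at most $4\sigma\vartheta^2\omega(r(x)/\vartheta)\le\omega(r(x))$. □

**Remark 2.** Let $\omega(t)=t+ct^\theta$. With $K=\infty$, Algorithm 1 reaches distance $d$ from the solution with

$$O\big(d^{-(2-\theta)/\theta}\big)\ \text{rounds}\qquad\text{and}\qquad O\big(d^{-(4-2\theta)/\theta}\big)\ \text{evaluations per user}.$$

In infinite dimension, the first order cannot be lowered by more local evaluations. The second cannot be lowered by communicating after every evaluation, which is the case $K=1$ of Corollary 1.

We return to the iteration of [12]. With the parameters of that paper, put $p_n=(1-\lambda_n)\nu\alpha_n$ and $q_n=\lambda_n\mu\beta_n$. A user $i$ who receives $y$ passes on

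$$y^+=(1-\lambda_n)y+\lambda_n\mathcal S^{(i)}y-p_n\nabla\mathcal F^{(i)}(y)-q_n\nabla\mathcal G^{(i)}(\mathcal S^{(i)}y).\tag{3.12}$$

User 0 and the first user of each subnetwork receive $x_n$. The point $x_{n+1}$ is the mean of the $T+1$ final outputs.

The hypotheses of [12, Theorem 1] do not force $q_n/p_n\to1$, and its conclusion can then fail. Take $\mathcal H=\mathbb R$, $I=T=1$ and

$$\mathcal S^{(i)}=\mathrm{Id},\quad\mathcal F^{(i)}(x)=\tfrac12x^2,\quad\mathcal G^{(i)}(x)=\tfrac12(x-1)^2,$$

$$\mu=\nu=1,\quad\lambda_n=\tfrac14,\quad\alpha_n=\beta_n=(n+2)^{-1/3}.$$

All those hypotheses hold. However, $x_{n+1}=x_n-\alpha_n(x_n-\frac14)$ converges to $\frac14$, whereas $x^*=\frac12$.

**Theorem 3.** *Let Assumption 1 hold and let all private gradients be Lipschitz. Suppose that $(\lambda_n)$ stays in a compact subset of $(0,1)$, $0<p_n\to0$, $\sum p_n=\infty$ and $q_n/p_n\to1$. Then the sequence $(x_n)$ defined by (3.12) converges in norm to $x^*$.*

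*If moreover $p_n=q_n=\eta/(n+1)$ for all large $n$, with $\eta\ge4(T+1)/\sigma$, then $\|x_n-x^*\|=O(\varepsilon(n))$ for every modulus $\omega$.*

*Proof.* Fix a modulus. The letter $c$ denotes constants independent of $n$. Put

$$d_n=\|x_n-x^*\|,\qquad b_n=p_n(1+d_n),\qquad\chi_n=|q_n/p_n-1|.$$

Let $y_i$ be the input of user $i$ in iteration $n$, and let $\rho^2=\sum_i\|A^{(i)}y_i\|^2$. Write $y_i^+=\hat y_i-h_i$, where $\hat y_i=(1-\lambda_n)y_i+\lambda_n\mathcal S^{(i)}y_i$.

We have $\|\hat y_i-x^*\|\le\|y_i-x^*\|$ and $\|h_i\|\le cp_n(1+\|y_i-x^*\|)$. Induction along each subnetwork gives $\|h_i\|\le cb_n$. Hence $y_i$, $\hat y_i$ and $\mathcal S^{(i)}y_i$ lie within $c(\rho+b_n)$ of $x_n$. It follows that

$$r(x_n)\le c(\rho+b_n),\qquad\Big\|\sum_ih_i-p_n\nabla\Phi(x_n)\Big\|\le cp_n(\rho+b_n)+c\chi_nb_n.\tag{3.13}$$

By (2.1),

$$\|y_i^+-x^*\|^2\le\|y_i-x^*\|^2-\lambda_n(1-\lambda_n)\|A^{(i)}y_i\|^2-2\langle h_i,\hat y_i-x^*\rangle+\|h_i\|^2.$$

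Sum over $i$. The squared distances telescope along each subnetwork. Convexity of the squared norm and (3.13) give

$$(T+1)(d_{n+1}^2-d_n^2)\le-\lambda_n(1-\lambda_n)\rho^2-2p_n\langle\nabla\Phi(x_n),x_n-x^*\rangle+cb_n(\rho+b_n)+c\chi_nb_nd_n.$$

By Young's inequality and (3.13), the terms containing $\rho$ sum to at most $-c_1r(x_n)^2+cb_n^2$ for some $c_1>0$. By (2.2) and (1.2), the inner product is at least $\frac\sigma2d_n^2-\omega(r(x_n))$. By (2.4) with $P=1/p_n$,

$$2p_n\omega(r(x_n))\le c_1r(x_n)^2+cp_n\varepsilon(1/p_n)^2.$$

Therefore

$$(T+1)(d_{n+1}^2-d_n^2)\le-\sigma p_nd_n^2+cp_n\varepsilon(1/p_n)^2+cp_n(p_n+\chi_n)(1+d_n^2).$$

Since $p_n+\chi_n\to0$ and $p_n\le\varepsilon(1/p_n)^2$, for all large $n$ we have

$$d_{n+1}^2\le\Big(1-\frac{\sigma p_n}{2(T+1)}\Big)d_n^2+cp_n\big(\varepsilon(1/p_n)^2+\chi_n\big).$$

Lemma 4 gives $d_n\to0$.

For the harmonic steps, the last inequality and Lemma 1 give, for large $n$,

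$$n(n+1)d_{n+1}^2\le(n-1)n\,d_n^2+c(n+1)\varepsilon(n+1)^2.$$

The sequence $n\varepsilon(n)^2$ is nondecreasing and at least $1$. Summation yields $n(n-1)d_n^2\le cn^2\varepsilon(n)^2$. □

**Remark 3.** For any parameters, $n$ iterations of (3.12) can be carried out by an $(nI,1)$-method. By Corollary 1 and Lemma 1, for fixed $I$ their worst-case error in infinite dimension is at least of order $\varepsilon(n)$. Algorithm 1 with $K=\infty$ attains the order $\varepsilon(n^2)$.

## 4. Applications

**Storage allocation.** The model in [12, Section 4] seeks a selling price $p^s$ and a buying price $p^o$ for storage. Peer $i$ accepts prices in the box $[p_i^{\min},p_i^{\max}]^2$. At such prices it demands $b_i(p_i^{\max}-p^s)$ and supplies $a_i(p^o-p_i^{\min})$, where $a_i,b_i>0$. User 0 requires nonnegative prices at which total demand does not exceed total supply. We assume that the constraints are consistent, and we extend these affine formulas to $\mathbb R^2$.

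For a weight $\varpi\in(0,1)$, the private functions are, up to additive constants,

$$\mathcal F^{(0)}=-\varpi p^s\sum_{i=1}^Ib_i(p_i^{\max}-p^s),\qquad\mathcal G^{(0)}=\varpi p^o\sum_{i=1}^Ia_i(p^o-p_i^{\min}),$$

$$\mathcal F^{(i)}=\tfrac12(1-\varpi)b_i(p^s)^2,\qquad\mathcal G^{(i)}=\tfrac12(1-\varpi)a_i(p^o)^2\qquad(1\le i\le I).$$

Each depends on one price only, so none is strongly convex on $\mathbb R^2$, as the theorem of [12] would require. Their sum has Hessian $(1+\varpi)\operatorname{diag}(\sum b_i,\sum a_i)$.

Let $\mathcal S^{(i)}$ be the projection onto the polyhedron of user $i$. Then Assumption 1 holds. Hoffman's error bound for linear inequalities [7] gives $\operatorname{dist}(x,\mathcal C)\le c\,r(x)$, so Lemma 2 provides a linear modulus. By Theorem 1 with $K=\infty$, the prices are within $O(1/n)$ of the optimum after $n$ rounds.

**Distributed linear equations.** Let user $i$ hold an equation $\mathcal B_ix=y_i$, where $\mathcal B_i$ is a linear operator between Hilbert spaces with $\|\mathcal B_i\|\le1$. Suppose that the system is consistent. Its solution of least norm solves (1.1) with

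$$\Phi(x)=\tfrac12\|x\|^2,\qquad\mathcal S^{(i)}x=x-\mathcal B_i^*(\mathcal B_ix-y_i).$$

Assume the source condition $x^*=\frac1m\sum_i\mathcal B_i^*\mathcal B_iu_i$ for some $u_i\in\mathcal H$. Then

$$\Phi(x^*)-\Phi(x)\le\langle x^*,x^*-x\rangle\le\Big(\frac1m\sum_i\|u_i\|^2\Big)^{1/2}r(x).$$

The modulus is again linear, and Algorithm 1 with $K=\infty$ has error $O(1/n)$.

This covers problems with no error bound. If the $\mathcal B_i$ are compact and one has infinite rank, choose an orthonormal sequence $(v_k)$ orthogonal to their common kernel. For every $t>0$, the points $x^*+tv_k$ have residuals tending to zero and stay at distance $t$ from $\mathcal C$.

## 5. Conclusion

When the total objective is smooth and strongly convex, Algorithm 1 converges in norm on every consistent instance of (1.1), with the explicit bound (3.1). In infinite dimension, its dependence on the numbers of rounds and evaluations is optimal for every modulus of the optimal value.

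We have not optimized the numerical constants or the dependence on $L/\sigma$. For the smaller class defined by an error bound on $\operatorname{dist}(x,\mathcal C)$, our lower bound covers $K\le n$. The optimal rate in that class for $K$ much larger than $n$ is not settled here.
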